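\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Log}{\operatorname{Log}}

\begin{document}
\begin{frontmatter}

\title{Sharp rates for the multiobjective memory gradient method in terms of degeneracy and the number of objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Yang and Zhao proved that their multiobjective memory gradient method drives the Pareto criticality measure to zero along a subsequence when the Jacobian is Lipschitz and the level set is bounded. We obtain the full limit without the Lipschitz condition, and we determine the exponent of the rate for nonconvex objectives of H\"older smoothness $r\ge2$. At most $O(\eps^{-q})$ iterates have measure above $\eps$, where $q=\min\{2,1+(s-1)/(r-1)\}$. Here $s$ may be the number of variables, the largest nullity of certain bordered Hessians or, after almost any common linear perturbation, the number of objectives minus one. In particular, almost every such perturbation of a biobjective problem has the rate $1/k$ instead of $1/\sqrt k$, in any dimension and with no additional smoothness. Nullity zero gives linear convergence. Examples show that none of the three exponents can be lowered.
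\end{abstract}

\end{frontmatter}

\section{Introduction}
Models in design, finance and learning often ask for several conflicting criteria to be small at once. In such a \emph{multiobjective optimization problem} (MOP) one looks for Pareto optimal points. Without convexity, the realistic aim of a first-order method is a \emph{Pareto critical} point, and progress is measured by the norm of the common steepest descent direction $v(x)$.

Fliege and Svaiter \cite{FS} introduced steepest descent for MOPs, and Fliege, Vaz and Vicente \cite{FVV} showed that it reaches $\|v(x^k)\|\le\eps$ in $O(\eps^{-2})$ iterations. The conjugate gradient methods of Lucambio P\'erez and Prudente \cite{LP} reuse one earlier direction. Extending a scalar scheme of Narushima and Yabe \cite{NY}, Chen, Yang and Zhao \cite{CYZ} proposed the multiobjective memory gradient (MMG) method, which reuses several. Their main result \cite[Theorem 4.1]{CYZ} states that $\liminf_k\|v(x^k)\|=0$ if the Jacobian is Lipschitz and the level set is bounded. They also obtained the rate $1/\sqrt k$, unless $\|v(x^k)\|/\|d^k\|$ tends to zero along a subsequence, $d^k$ being the search direction \cite[Theorem 5.1]{CYZ}. Peng, Zhang and Yao \cite{PZY} proved the $\liminf$ statement for nonmonotone variants. The bound $O(\eps^{-2})$ has since been established for steepest-descent-related directions by Lapucci \cite{La}, and for Barzilai--Borwein conjugate gradient methods in \cite{BB}. The better exponents that we know for such methods require convexity or an inequality of \L ojasiewicz type.

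In scalar optimization, Gratton, Sim and Toint \cite{GST} refined $O(\eps^{-2})$ to $o(\eps^{-2})$ for a fixed objective. For Lipschitz gradients the exponent $2$ is optimal already in dimension seven \cite{D7}, while a Lipschitz Hessian and a special stepsize rule give $7/4$ \cite{HJ}. On a bounded set more can be said. Yomdin's quantitative Sard theorem \cite{Yo} shows that a smooth function has few nearly critical values, which limits the length of a slow descent; see also \cite{DK} for polynomial gradient flows. This reasoning does not carry over to MOPs. The Pareto critical values usually fill a hypersurface, and the weights that certify criticality change along the run. The Sard theorem for continuous selections \cite{BDD} is qualitative and concerns one scalarization at a time.

The goal of this paper is to find the true rate of the MMG method, with the algorithm unchanged. We first strengthen \cite[Theorem 4.1]{CYZ} to $\|v(x^k)\|\to0$ for $C^1$ objectives, and we remove the exceptional case from \cite[Theorem 5.1]{CYZ}. For $m$ objectives of smoothness $r\ge2$ in $n$ variables we then prove
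\begin{equation}\label{q}
\min_{j<k}\|v(x^j)\|=O\big(k^{-1/q(s)}\big),\qquad q(s)=\min\Big\{2,\ 1+\frac{s-1}{r-1}\Big\}.
\end{equation}
The value $s=n$ is always allowed; for $m=1$ this is a direct consequence of \cite{Yo}. Our main point is that $n$ can be removed from the exponent. It may be replaced by a \emph{degeneracy} $\sigma$, a version of the nullity of Smale's generalized Hessian \cite{Sm}. It may also be replaced by $m-1$ after almost any common linear perturbation, a classical notion of genericity \cite{SR}. All three exponents are sharp, and $\sigma=0$ gives linear convergence.

The proofs follow Yomdin in approximating by polynomials on small cubes. The two further ingredients use the fact that the objective vectors of a run are totally ordered. A well separated chain of nearly Pareto critical values of a polynomial map is short (Lemma \ref{chain}). Moreover, the secants between comparable nearly critical points satisfy a complementarity condition in the limit (Lemma \ref{secant}).

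Section 2 collects notation and tools. Section 3 recalls the method and derives an angle condition. Global convergence is treated in Section 4 and the rates in Section 5. Section 6 constructs the worst-case instances, and Section 7 concludes.

\section{Preliminaries}
Write $\langle m\rangle=\{1,\dots,m\}$ and $e=(1,\dots,1)^\top$. Let $\Lambda$ be the unit simplex of $\R^m$ and $\preceq$ the componentwise order. Vectors carry the Euclidean norm unless indicated otherwise, and the norm of a matrix is the largest norm of a row. The letters $C,c$ denote positive constants that may change from line to line. We consider
\[
\min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,
\]
where $F$ is $C^1$ with Jacobian $JF$. Put
\[
\psi(x,d)=\max_{i\in\langle m\rangle}\langle\nabla F_i(x),d\rangle,\qquad
v(x)=\operatorname*{argmin}_{d\in\R^n}\ \psi(x,d)+\tfrac12\|d\|^2,\qquad
G(x,\lambda)=JF(x)^\top\lambda .
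\]
We write $v_P$ when $F$ is replaced by another map $P$. A point $x$ is \emph{Pareto critical} if $v(x)=0$. By \cite{FS}, $v$ is continuous, and duality gives
\begin{equation}\label{dual}
\|v(x)\|=\min_{\lambda\in\Lambda}\|G(x,\lambda)\|,\qquad \psi(x,v(x))=-\|v(x)\|^2,
\end{equation}
with $v(x)=-G(x,\lambda)$ for each minimizer $\lambda$. The function $\psi(x,\cdot)$ is sublinear, and \eqref{dual} implies
\begin{equation}\label{basic}
\begin{gathered}
-\|v(x)\|\|d\|\le\psi(x,d)\le\|JF(x)\|\|d\|,\qquad \|v(x)\|\le\|JF(x)\|,\\
\|v_P(x)\|\le\|v(x)\|+\|JF(x)-JP(x)\|.
\end{gathered}
\end{equation}

We use the Tarski--Seidenberg theorem, that projections of semialgebraic sets are semialgebraic. \emph{Definable} means definable in the real field with exponentiation, which is o-minimal by Wilkie's theorem \cite{Wi}.

\begin{proposition}[\cite{DM}]\label{omin}
A definable family of nonempty sets has a definable selection. For a definable family of functions $[0,1]\to\R$ there is an integer $S$ such that each member is $C^1$ and monotone on each of at most $S$ open intervals which cover $[0,1]$ up to finitely many points.
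\end{proposition}

Let $r=p+\nu$, with $p\ge1$ an integer and $\nu\in(0,1]$. A function is of class $C^{p,\nu}$ if it is $C^p$ and its derivatives of order $p$ are $\nu$-H\"older. Whitney's extension theorem will be used in the following form.

\begin{proposition}[{\cite[Chapter VI, Theorem 4]{St}}]\label{whitney}
Let $g$ be smooth near a closed set $E\subset\R^s$. Suppose that for all $\xi,\xi'\in E$ and $|\alpha|\le p$ we have $|\partial^\alpha g(\xi)|\le M$ and
\begin{equation}\label{wh}
\Big|\partial^\alpha g(\xi)-\sum_{|\beta|\le p-|\alpha|}\partial^{\alpha+\beta}g(\xi')\frac{(\xi-\xi')^\beta}{\beta!}\Big|\le M\|\xi-\xi'\|^{r-|\alpha|}.
\end{equation}
Then some function on $\R^s$ with $C^{p,\nu}$ norm at most $C(s,r)M$ agrees with $g$ on $E$, together with its derivatives up to order $p$.
\end{proposition}

\section{Multiobjective memory gradient method}
The scheme of \cite{CYZ} is the following.

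\medskip\noindent\textbf{MMG algorithm.}
\begin{description}
\item[Step 0] Take $x^0\in\R^n$ and a memory length $N\ge1$. Set $k=0$.
\item[Step 1] Stop if $v(x^k)=0$.
\item[Step 2] With $N_k=\min\{k,N\}$, form $d^k=\gamma_kv(x^k)+\sum_{j=1}^{N_k}\beta_{kj}d^{k-j}$.
\item[Step 3] Select $\alpha_k>0$, put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and go to Step 1.
\end{description}
The parameters are always assumed to satisfy
\begin{equation}\label{par}
\gamma_k>0,\qquad \beta_{kj}=\frac{\|v(x^k)\|^2}{N_k\phi_{kj}},\qquad
\gamma_k\phi_{kj}>\psi(x^k,d^{k-j})+\|JF(x^k)\|\|d^{k-j}\|.
\end{equation}
These are the conditions of \cite[Lemma 3.2]{CYZ}, except that we need no positive lower bound on $\gamma_k$. By \eqref{basic}, $\phi_{kj}$ and $\beta_{kj}$ are positive. We treat infinite runs; the counting estimates below apply equally to finite ones.

The next lemma sharpens estimates from the convergence proofs in \cite{NY,CYZ} to an angle condition with an absolute constant.

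\begin{lemma}\label{angle}
For all $k$ we have $d^k\ne0$. With $u^k=d^k/\|d^k\|$ and $\varsigma_k=-\psi(x^k,u^k)$,
\[
\tfrac13\|v(x^k)\|\le\varsigma_k\le\|v(x^k)\|.
\]
\end{lemma}
\begin{proof}
Let $a_0=\gamma_k\|v(x^k)\|^2$, $a_1=\sum_j\beta_{kj}\psi(x^k,d^{k-j})$ and $a_2=\|JF(x^k)\|\sum_j\beta_{kj}\|d^{k-j}\|$. Then $a_1\le a_2$ by \eqref{basic}, and $a_1+a_2\le a_0$ by \eqref{par}. Sublinearity gives
\[
-\psi(x^k,d^k)\ge a_0-a_1\ge\max\{a_0/2,a_2\}>0.
\]
Hence $\|v(x^k)\|\|d^k\|\le a_0+a_2\le-3\psi(x^k,d^k)$. The upper bound is contained in \eqref{basic}.
\end{proof}

\section{Convergence analysis}
Let $\mathcal L=\{x:F(x)\preceq F(x^0)\}$. Each result will say which of the following assumptions it uses.
\begin{description}
\item[(A1)] At least one objective, say $F_1$, is bounded below on $\mathcal L$.
\item[(A2)] $JF$ is $L$-Lipschitz on an open set $\mathcal B\supset\mathcal L$.
\item[(A3)] $\mathcal L$ is bounded.
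\end{description}
Note that (A3) implies (A1). We express the two stepsize rules of \cite{CYZ} through the step length $t_k=\alpha_k\|d^k\|$.

\medskip\noindent\textbf{MMG-I.} For fixed $\rho,\delta\in(0,1)$, $t_k$ is the largest $t\in\{\varsigma_k,\delta\varsigma_k,\delta^2\varsigma_k,\dots\}$ with
\begin{equation}\label{armijo}
F(x^k+tu^k)\preceq F(x^k)-\rho t\varsigma_ke.
\end{equation}
\textbf{MMG-II.} Here (A2) is presupposed, and $t_k=\varsigma_k/(2L)$.

\begin{lemma}\label{decrease}
Under (A2), there is $\omega>0$, depending only on $L,\rho,\delta$, such that both methods satisfy
\begin{equation}\label{dec}
F(x^{k+1})\preceq F(x^k)-\omega\|v(x^k)\|^2e\qquad\text{for all }k.
\end{equation}
\end{lemma}
\begin{proof}
Suppose inductively that $x^k\in\mathcal L$, and let $0<t\le\varsigma_k/L$. If the half-open segment $[x^k,x^k+tu^k)$ lies in $\mathcal B$, integration gives
\begin{equation}\label{dl}
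F(x^k+tu^k)\preceq F(x^k)-(t\varsigma_k-Lt^2/2)e,
\end{equation}
so its endpoint lies in $\mathcal L\subset\mathcal B$. Thus there is no first exit from $\mathcal B$, and \eqref{dl} holds for all $t\le\varsigma_k/L$.

For MMG-II, \eqref{dl} and Lemma \ref{angle} give $\omega=1/(24L)$. For MMG-I, every $t\le(1-\rho)\varsigma_k/L$ satisfies \eqref{armijo}. Hence $t_k\ge\min\{1,\delta(1-\rho)/L\}\varsigma_k$, and we may take $\omega=\frac\rho9\min\{1,\delta(1-\rho)/L\}$.
\end{proof}

With Lemma \ref{angle} at hand, global convergence follows from standard line search arguments.

\begin{theorem}\label{global}
Let $\{x^k\}$ come from MMG-I or MMG-II, and assume (A1).
\begin{enumerate}[\rm(i)]
\item Every accumulation point is Pareto critical, and $\liminf_k\|v(x^k)\|=0$.
\item Under (A3), $\lim_k\|v(x^k)\|=0$.
\item Under (A2), $\sum_k\|v(x^k)\|^2\le(F_1(x^0)-\inf_{\mathcal L}F_1)/\omega$.
\end{enumerate}
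\end{theorem}
\begin{proof}
Summing \eqref{dec} gives (iii), and with it all claims for MMG-II. For MMG-I, \eqref{armijo} and (A1) give $\sum_kt_k\varsigma_k<\infty$.

Suppose that a subsequence tends to $\bar x$ with $v(\bar x)\neq0$. Along it, eventually $\varsigma_k\ge c>0$. Choose $\bar t>0$ so that $JF$ varies by at most $(1-\rho)c$ on the ball $B(\bar x,2\bar t)$. Far along the subsequence every $t\le\bar t$ satisfies \eqref{armijo}, so $t_k\ge\min\{c,\delta\bar t\}$. This contradicts summability.

If $\liminf_k\|v(x^k)\|>0$, then $\sum_kt_k<\infty$, so $x^k$ converges to a noncritical point, which we have just excluded. This proves (i), and (ii) follows by compactness.
\end{proof}

\begin{remark}
Part (ii) contains \cite[Theorem 4.1]{CYZ}. Part (iii) gives the rate $1/\sqrt k$ of \cite[Theorem 5.1]{CYZ} with no exceptional case and without (A3).
\end{remark}

\section{Convergence rate}
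Throughout this section we assume (A2), (A3) and
\begin{description}
\item[(A$_r$)] $F$ is of class $C^{p,\nu}$ on $\mathcal B$, where $r=p+\nu\ge2$.
\end{description}
For $r=2$ this is just (A2). Fix a compact set $\mathcal X$ with $\mathcal L\subset\mathcal X\subset\mathcal B$, for instance $\mathcal X=\mathcal L$. Define
\[
K(\eps)=\sup\#\{k:\|v(x^k)\|>\eps\},
\]
the supremum being over all runs of MMG-I and MMG-II whose level set lies in $\mathcal X$, with $L,\rho,\delta$ fixed. Theorem \ref{global}(iii) gives
\begin{equation}\label{two}
K(\eps)\le C\eps^{-2}.
\end{equation}
To improve on this, we bound the time spent in one small cube, and then the number of cubes visited.

We begin with a uniform version of the known principle that semialgebraic sets look polyhedral in logarithmic coordinates; compare \cite{Al}. The device of a dominant monomial is standard in that subject. Let $\Log$ denote the coordinatewise logarithm.

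\begin{lemma}\label{logs}
Let $Y_a\subset(0,\infty)^m$ be the fibres of a semialgebraic set. There is an integer $M$, independent of $a$, such that $\Log Y_a$ is a union of at most $M$ pieces with the following property: every point in the convex hull of a piece is within $\|\cdot\|_\infty$-distance $M$ of a point of $\Log Y_a$.
\end{lemma}
\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. The family is described by the signs of finitely many polynomials in $(a,y)$. Fix $a$, and let $\sum_{\alpha\in\mathcal A}c_\alpha y^\alpha$ be the product of those that do not vanish identically in $y$. The finite set $\mathcal A$ can be chosen independently of $a$. Put $R=\log|\mathcal A|$ and, using only indices with nonzero coefficients,
\[
h_\alpha(u)=\log|c_\alpha|+\langle\alpha,u\rangle,\qquad
O_\alpha=\{u:h_\alpha(u)\ge h_\beta(u)+R\text{ for all }\beta\ne\alpha\}.
\]
When $\Log y\in O_\alpha$, one monomial exceeds all the others together in absolute value, so the product does not vanish. The convex set $O_\alpha$ is therefore contained in $\Log Y_a$ or disjoint from it. Those of the first kind will be pieces.

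A point $u$ outside all $O_\alpha$ satisfies $|h_\alpha(u)-h_\beta(u)|<R$ for some $\alpha\ne\beta$. As $\|\alpha-\beta\|\ge1$, it is within distance $R$ of the hyperplane $\{h_\alpha=h_\beta\}$. Write this hyperplane as $\{u_0+Bw:w\in\R^{m-1}\}$, where the integer matrix $B$ depends only on $\alpha-\beta$. Let
\[
V=\{w:\|u_0+Bw-u\|_\infty\le R\text{ for some }u\in\Log Y_a\}.
\]
After exponentiation these inequalities compare Laurent monomials. So $V$ is the logarithm of a fibre of one of finitely many semialgebraic families, with parameter $(a,\exp u_0)$. By induction it splits into at most $M'$ pieces $V'$, with $M'$ uniform. To each $V'$ associate the piece
\[
\{u\in\Log Y_a:\|u_0+Bw-u\|_\infty\le R\text{ for some }w\in V'\}.
\]
A convex combination of its points is within $R$ of some $u_0+B\bar w$ with $\bar w\in\operatorname{conv}V'$. Since $\bar w$ is within $M'$ of a point of $V$, the combination is within $2R+CM'$ of a point of $\Log Y_a$. The pieces cover $\Log Y_a$, and there are at most $|\mathcal A|+|\mathcal A|^2M'$ of them.
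\end{proof}

The next lemma takes the place of the bound on nearly critical values of a scalar polynomial. It is essential that the coefficients are unrestricted.

\begin{lemma}\label{chain}
There is $K_0=K_0(n,m,p)$ with the following property. Let $P:\R^n\to\R^m$ be a polynomial map of degree at most $p$. A sequence of points $\zeta^j\in[0,1]^n$ with
\[
\|v_P(\zeta^j)\|\le1\qquad\text{and}\qquad P(\zeta^{j+1})\succeq P(\zeta^j)+e
\]
has at most $K_0$ terms.
\end{lemma}
\begin{proof}
For $a=(P,o,\eta)$ with $o\in\R^m$ and $\eta\in\{-1,1\}^m$, put $y_i(\zeta)=\eta_i(P_i(\zeta)-o_i)$ and
\[
\Sigma_a=\{\zeta\in[0,1]^n:\|v_P(\zeta)\|\le1,\ y(\zeta)\succeq e\},\qquad Y_a=y(\Sigma_a).
\]
By \eqref{dual} these families are semialgebraic. Take $M$ and the pieces from Lemma \ref{logs}.

\emph{Step 1. There is $T=T(n,m,p)$ such that no two points $u,u'$ of one piece satisfy $\eta_i(u_i'-u_i)\ge T$ for all $i$.}
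If $u,u'$ lie in one piece, then for each $t\in[0,1]$ there is $\zeta(t)\in\Sigma_a$ with
\[
\|\Log y(\zeta(t))-(1-t)u-tu'\|_\infty\le M.
\]
By Proposition \ref{omin}, we can select such a point definably in $(a,u,u',t)$ wherever one exists. By the same proposition, $[0,1]$ splits into at most $S=S(n,m,p)$ intervals, on whose interiors $\zeta$ is $C^1$ and all coordinates of $\zeta$ and all functions $(P_i-P_{i'})\circ\zeta$ are monotone. One of these interiors contains an interval $[t_0,t_1]$ of length $1/(2S)$.

Suppose that $u,u'$ violate the claim with $T=2S(2M+\log(n+2))$. Then
\[
\eta_i\big(\log y_i(\zeta(t_1))-\log y_i(\zeta(t_0))\big)\ge\log(n+2).
\]
Since $y_i\ge1$, for either sign of $\eta_i$ this gives
\begin{equation}\label{incr}
P_i(\zeta(t_1))-P_i(\zeta(t_0))\ge n+1\qquad\text{for all }i.
\end{equation}
On the other hand, the differences are monotone, so a single index $i_*$ minimizes $(P_i\circ\zeta)'$ throughout $[t_0,t_1]$. For each $t$ choose $\lambda\in\Lambda$ with $\|JP(\zeta(t))^\top\lambda\|\le1$. Then
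\[
(P_{i_*}\circ\zeta)'(t)\le\sum_i\lambda_i(P_i\circ\zeta)'(t)\le\|\zeta'(t)\|.
\]
The coordinates of $\zeta$ are monotone with values in $[0,1]$, so $\int_{t_0}^{t_1}\|\zeta'\|\le n$. This contradicts \eqref{incr}.

\emph{Step 2.} We extract geometric growth by a known Ramsey argument; see \cite{BM}. Write $P^j=P(\zeta^j)$. Colour each triple $j<k<l$ by the vector $\eta$ with $\eta_i=1$ if $P_i^l-P_i^k\ge P_i^k-P_i^j$, and $\eta_i=-1$ otherwise. Let $J=\lceil T/\log2\rceil$. If the sequence is longer than a suitable $K_0(n,m,p)$, Ramsey's theorem gives a subsequence, relabelled $P^0,\dots,P^{MJ+2}$, all of whose triples have the same colour $\eta$.

Set $o_i=P_i^0$ if $\eta_i=1$, and $o_i=P_i^{MJ+2}$ otherwise. Then $y^j:=y(\zeta^j)\in Y_a$ for $1\le j\le MJ+1$. Let $1\le j\le MJ$. If $\eta_i=1$, the triple $(0,j,j+1)$ gives $y_i^{j+1}\ge2y_i^j$. If $\eta_i=-1$, the triple $(j,j+1,MJ+2)$ gives $y_i^j\ge2y_i^{j+1}$. Two of the $M+1$ points $\Log y^{1+lJ}$, $0\le l\le M$, lie in one piece, and they contradict Step 1.
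\end{proof}

Given $\eps>0$, set $\ell=\eps^{1/(r-1)}$. A \emph{cell} is a closed cube of the grid $\ell\mathbb Z^n$ that meets $\mathcal X$. Fix $\eps_0\in(0,1]$ so small that for $\eps\le\eps_0$ all cells lie in one compact set $\mathcal X'\subset\mathcal B$. Note that $\ell\ge\eps$.

\begin{lemma}\label{cell}
For $\eps\le\eps_0$, every run and every cell $Q$, there are at most $C\ell/\eps$ indices $k$ with $x^k\in Q$ and $\eps<\|v(x^k)\|\le2\eps$.
\end{lemma}
\begin{proof}
Write $Q=x_Q+[0,\ell]^n$, and let $P$ be the Taylor polynomial of $F$ of degree $p$ at $x_Q$. By (A$_r$), $\|JF-JP\|\le C_1\ell^{r-1}=C_1\eps$ on $Q$. Hence each $F_i-P_i$ varies by at most $\sqrt nC_1\ell\eps$ on $Q$. By \eqref{basic}, the iterates in question satisfy $\|v_P(x^k)\|\le C_2\eps$, where $C_2=C_1+2$.

List their indices in increasing order and keep every $J$th, starting with the first, where $J=\lceil(C_2+\sqrt nC_1)\ell/(\omega\eps)\rceil$. By \eqref{dec}, between consecutive kept indices each $F_i$ drops by at least $J\omega\eps^2$. So each $P_i$ drops by at least $C_2\ell\eps$. Apply Lemma \ref{chain} to $\zeta\mapsto P(x_Q+\ell\zeta)/(C_2\ell\eps)$, with the kept points in reverse order. At most $K_0$ indices are kept, and so the list has at most $K_0J\le C\ell/\eps$ members.
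\end{proof}

We turn to the number of cells visited. Call $z=(x,\lambda)\in\mathcal X\times\Lambda$ a \emph{critical pair} if $G(z)=0$. Suppose that $F$ is $C^2$ on $\mathcal B$, which is automatic for $r>2$. At a critical pair put $A=JF(x)$ and $H=\sum_i\lambda_i\nabla^2F_i(x)$. For $\operatorname{supp}\lambda\subset I\subset\langle m\rangle$ define the subspace
\[
Z_I(z)=\big\{(h,\mu)\in\R^n\times\R^m:\ Hh+A^\top\mu=0,\ \langle e,\mu\rangle=0,\ (Ah)_i=0\ (i\in I),\ \mu_i=0\ (i\notin I)\big\}.
\]
The \emph{degeneracy} $\sigma$ of $F$ on $\mathcal X$ is the largest value of $\dim Z_I(z)$ over all such $z$ and $I$.

\begin{remark}
If the gradients $\nabla F_i(x)$, $i\in I$, are affinely independent, then $\dim Z_I(z)$ is the nullity of the quadratic form $H$ on their orthogonal complement. This form is the generalized Hessian of Smale \cite{Sm}. For $m=1$, $\sigma$ is the largest nullity of the Hessian at a critical point. Bordered Hessians for all intermediate index sets also occur in Kojima's stability theory \cite{Ko}.
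\end{remark}

Even when $\sigma=0$, the Pareto critical set typically has dimension $m-1$. The next lemma shows that a descent sequence nevertheless sees only $\sigma$ dimensions. No sign condition on $H$ and no positivity of the weights is needed.

\begin{lemma}\label{secant}
Let $F$ be $C^2$ on $\mathcal B$ and let $\bar z=(\bar x,\bar\lambda)$ be a critical pair. There are a linear map $\pi:\R^{n+m}\to\R^\sigma$, a bounded open neighbourhood $U$ of $\bar z$ in $\mathcal B\times\Lambda$ and a constant $C$ such that
\begin{equation}\label{sec}
\|z'-z\|\le C\big(\|\pi(z'-z)\|+\|G(z)\|+\|G(z')\|\big)
\end{equation}
whenever $z=(x,\lambda)$ and $z'=(x',\lambda')$ lie in $U$ and $F(x)\preceq F(x')$.
\end{lemma}
\begin{proof}
There are finitely many spaces $Z_I(\bar z)$, each of dimension at most $\sigma$, so a generic $\pi$ is injective on each of them. Fix such a $\pi$, and let $A,H$ be taken at $\bar z$.

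If the claim fails, there are sequences $z,z'\to\bar z$ (we omit the index) with $\Delta:=F(x')-F(x)\succeq0$ and $t:=\|z'-z\|>0$, such that $\pi(z'-z)$, $G(z)$ and $G(z')$ are all $o(t)$. Along a subsequence, $(z'-z)/t$ tends to a unit vector $(h,\mu)$. Clearly $\pi(h,\mu)=0$ and $\langle e,\mu\rangle=0$. Since $G$ is $C^1$, also $Hh+A^\top\mu=0$.

Next, $Ah=\lim\Delta/t\succeq0$ and $\langle\bar\lambda,Ah\rangle=\langle G(\bar z),h\rangle=0$. Hence $I=\{i:(Ah)_i=0\}$ contains $\operatorname{supp}\bar\lambda$. Expanding $\langle\lambda,F\rangle$ at $x$ and $\langle\lambda',F\rangle$ at $x'$, we find
\[
\langle\lambda,\Delta\rangle=\tfrac12t^2\langle Hh,h\rangle+o(t^2),\qquad
-\langle\lambda',\Delta\rangle=\tfrac12t^2\langle Hh,h\rangle+o(t^2).
\]
Subtracting, and using $\lambda,\lambda',\Delta\succeq0$, we obtain
\[
\sum_i|\lambda_i'-\lambda_i|\,\Delta_i\le\langle\lambda+\lambda',\Delta\rangle=o(t^2).
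\]
Division by $t^2$ gives $\mu_i(Ah)_i=0$ for all $i$, so $\mu_i=0$ for $i\notin I$. Thus the unit vector $(h,\mu)$ lies in $Z_I(\bar z)\cap\ker\pi=\{0\}$, a contradiction.
\end{proof}

We can now prove the main result. For $b\in\R^n$ put $F^b(x)=F(x)+\langle b,x\rangle e$. This map has the same Lipschitz and H\"older constants on $\mathcal B$ in (A2) and (A$_r$) as $F$.

\begin{theorem}\label{main}
Assume (A2), (A3) and (A$_r$). Let $s\ge1$ be an integer and let $q(s)$ be as in \eqref{q}. In each of the following cases there is a constant $C$ such that
\[
K(\eps)\le C\eps^{-q(s)}\qquad\text{for all }\eps\in(0,1]:
\]
\begin{enumerate}[\rm(i)]
\item $s=n$;
\item $F$ is $C^2$ on $\mathcal B$ and $\sigma\le s$;
\item $s=m-1$ and $F$ is replaced by $F^b$, for any $b$ outside a set of Lebesgue measure zero.
\end{enumerate}
Consequently $\min_{j<k}\|v(x^j)\|=O(k^{-1/q(s)})$, uniformly over the runs whose level set lies in $\mathcal X$.
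\end{theorem}
\begin{proof}
Call a cell \emph{active} for a run if it contains an iterate with $\|v(x^k)\|\le2\eps$. We claim that, after decreasing $\eps_0$ if necessary,
\begin{equation}\label{active}
\text{every run has at most }C\ell^{-s}\text{ active cells, for all }\eps\le\eps_0.
\end{equation}
Granting this, Lemma \ref{cell} gives
\[
\#\{k:\eps<\|v(x^k)\|\le2\eps\}\le C\ell^{1-s}/\eps=C\eps^{-1-(s-1)/(r-1)}.
\]
Sum this over the levels $2^j\eps\le\eps_0$, $j\ge0$, and bound the number of remaining indices by $K(\eps_0)<\infty$. We get $K(\eps)\le C\eps^{-1-(s-1)/(r-1)}$, which together with \eqref{two} is the assertion. It remains to prove \eqref{active}.

\emph{Case} (i). There are at most $C\ell^{-n}$ cells.

\emph{Case} (ii). Cover the compact set of critical pairs by finitely many neighbourhoods $U$ from Lemma \ref{secant}. By compactness, for small $\eps_0$ they cover $\{z\in\mathcal X\times\Lambda:\|G(z)\|\le2\eps_0\}$. Choose $z^k=(x^k,\lambda^k)$ with $\|G(z^k)\|=\|v(x^k)\|$.

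For each $U$, split the bounded set $\pi(U)\subset\R^\sigma$ into at most $C\ell^{-\sigma}$ parts of diameter at most $\ell$. Consider the indices with $\|v(x^k)\|\le2\eps$, $z^k\in U$ and $\pi(z^k)$ in a given part. Any two vectors $F(x^k)$ are comparable, so by \eqref{sec} these iterates form a set of diameter at most $C(\ell+4\eps)\le5C\ell$. Such a set meets a bounded number of cells. Hence at most $C\ell^{-\sigma}$ cells are active.

\emph{Case} (iii). Give $\mathcal X'\times\Lambda$ its $(n+m-1)$-dimensional volume. Let $\mathfrak m$ be the image of this measure under $-G$, where $G$ belongs to the unperturbed map $F$. Since $\mathfrak m$ is a finite Borel measure on $\R^n$, the Hardy--Littlewood maximal inequality gives
\[
M_b:=\sup_{t>0}\,t^{-n}\,\mathfrak m(B(b,t))<\infty\qquad\text{for almost every }b.
\]
Fix such a $b$. If $Q$ is active for a run on $F^b$, then $\|G(x,\lambda)+b\|\le2\eps\le2\ell$ for some $x\in Q$ and $\lambda\in\Lambda$. As $G$ is Lipschitz on $\mathcal X'\times\Lambda$, the map $-G$ sends $Q\times(\Lambda\cap B(\lambda,\ell))$ into $B(b,C\ell)$. This product has volume at least $c\ell^{n+m-1}$, and different cells overlap in null sets. So at most $CM_b\ell^n/\ell^{n+m-1}=CM_b\ell^{-(m-1)}$ cells are active.
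\end{proof}

\begin{remark}
Since $q(1)=1$ for every $r$, the rate is $1/k$ for all $C^2$ problems with $\sigma\le1$. It is also $1/k$ for almost every perturbation $F^b$ of a biobjective problem, under only the assumptions (A2) and (A3) of \cite{CYZ}. For $C^\infty$ objectives, (i) gives $k^{-1+\theta}$ for every $\theta>0$. The constants depend on the problem, including $n$ and $b$, and (iii) concerns criticality for $F^b$. The proof uses the algorithm only through \eqref{dec}, so it also covers steepest descent and any other method with that property.
\end{remark}

When the degeneracy vanishes, the rate is linear. In contrast with \cite[Theorem 5.2]{CYZ}, which rests on a different hypothesis, convergence of the iterates is a conclusion and there is no exceptional case.

\begin{theorem}\label{linear}
Assume (A2) and (A3), and let $F$ be $C^2$ on $\mathcal B$ with $\sigma=0$. Then $K(\eps)\le C\log(2/\eps)$ for $\eps\in(0,1]$. Moreover, $x^k$ converges R-linearly to a Pareto critical point, and $\|v(x^k)\|\to0$ R-linearly.
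\end{theorem}
\begin{proof}
Take $r=2$, so that $\ell=\eps$. Case (ii) above gives a bounded number of active cells. By Lemma \ref{cell}, each range $\eps<\|v(x^k)\|\le2\eps$ then contains a bounded number of indices. This proves the first claim.

Let $F^*=\lim_kF(x^k)$ and $\Delta_k=\min_i(F_i(x^k)-F_i^*)\ge0$. The accumulation points of $\{z^k\}$ form a compact set of critical pairs at which $F=F^*\preceq F(x^k)$. Cover it by finitely many neighbourhoods from Lemma \ref{secant} centred at its own points. For large $k$, $z^k$ lies in one of them, with centre $(\bar x,\bar\lambda)$ say. As $\pi=0$, \eqref{sec} gives $\|x^k-\bar x\|\le C\|v(x^k)\|$. This tends to zero, so the segment $[\bar x,x^k]$ eventually lies in $\mathcal B$, and
\[
\Delta_k\le\langle\bar\lambda,F(x^k)-F(\bar x)\rangle\le\tfrac L2\|x^k-\bar x\|^2\le C\|v(x^k)\|^2.
\]
By \eqref{dec}, $0\le\Delta_{k+1}\le\Delta_k-\omega\|v(x^k)\|^2$. Hence $\Delta_k$ decays geometrically, and so do $\|v(x^k)\|\le\sqrt{\Delta_k/\omega}$ and $t_k\le C\|v(x^k)\|$.
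\end{proof}

\section{Worst-case instances}
We now show that the exponents in Theorem \ref{main} are sharp. The iterates will be confined to a long thin valley with a small slope. The idea goes back to Whitney's function that is not constant on an arc of critical points \cite{Wh}. Fix an integer $s\ge1$ and $r=p+\nu\ge2$, and put $a=\max\{1,s/r\}$. In the two lemmas, constants depend only on $s$ and $r$.

\begin{lemma}\label{path}
For every integer $l\ge1$ there is a path $\xi_0,\dots,\xi_T$ in $\mathbb Z^s$ with unit steps and $T\ge2^{sl}$ such that
\begin{equation}\label{sep}
|k-k'|\le C_0\|\xi_k-\xi_{k'}\|_1^r\qquad\text{for all }k,k'.
\end{equation}
It runs inside a box with sides at most $4l2^{al}$, from the lowest corner $0$ to the opposite corner.
\end{lemma}
\begin{proof}
For $s=1$ take $\xi_k=k$ and $T=2^l$. Let $s\ge2$. Starting from the one-point path $\Pi_0$, we build paths $\Pi_j$ with $T_j$ steps, each joining opposite corners of a box with longest side $D_j$.

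Let $g_j=\lceil2^{j/r}\rceil$, and let $i\in\langle s\rangle$ be congruent to $j$ modulo $s$. The path $\Pi_j$ consists of $\Pi_{j-1}$, a connector, and a translate of $\Pi_{j-1}$. The connector raises the $i$th coordinate by $g_j$, lowers all other coordinates to $0$, and raises the $i$th coordinate by $g_j$ again. The $i$th side of the box is thereby doubled and increased by $2g_j$, and the other sides are unchanged.

Thus $D_{s(l+1)}\le2D_{sl}+4\cdot2^{a(l+1)}$, and so $D_{sl}\le4l2^{al}$. Also
\[
2T_{j-1}+2\le T_j\le2T_{j-1}+sD_j.
\]
Since $a\le s/2$, the series $\sum_jD_j2^{-j}$ converges. Therefore $2^j\le T_j\le C_02^j\le C_0g_j^r$ for $j\ge1$, with some $C_0\ge1$.

We verify \eqref{sep} for $\Pi_j$ by induction. It follows from $T_j\le C_0g_j^r$ if the $i$th coordinates of the two vertices differ by at least $g_j$. It holds within either copy of $\Pi_{j-1}$, and within the connector, which is monotone in each coordinate. In the remaining case one vertex lies in a copy and the other on the adjacent straight part of the connector. The junction then lies between them in every coordinate, so the two $\|\cdot\|_1$-distances add, and superadditivity of $t\mapsto t^r$ applies. Finally take $\Pi_{sl}$.
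\end{proof}

\begin{lemma}\label{valley}
There are a compactly supported $f\in C^{p,\nu}(\R^s)$ and a closed ball $W$ about $0$ of radius at least $1$ with the following property. For every small $\eps$ there is $w^0\in W$ such that each sequence $w^{k+1}=w^k+t_ku^k$ that satisfies
\begin{equation}\label{rule}
\|u^k\|=1,\qquad0\le t_k\le\|\nabla f(w^k)\|,\qquad\langle\nabla f(w^k),u^k\rangle\le-\tfrac13\|\nabla f(w^k)\|
\end{equation}
as long as it stays in $W$ has $w^k\in W$ and $\|\nabla f(w^k)\|>\eps$ for all $k\le c\,\eps^{-q(s)}(\log(1/\eps))^{-3s}$.
\end{lemma}
\begin{proof}
\emph{Step 1: the valley.} Fix $l$. Prolong the polygon of Lemma \ref{path} by two rays leaving the box parallel to the first axis. By \eqref{sep} it has no self-intersections. Round each right angle, within distance $1/4$ of its vertex, by a copy of one fixed arc, to obtain a smooth embedded curve $\Gamma$.

Within distance $3/4$ of any vertex, $\Gamma$ is congruent to one of two fixed models. Hence there is $R\in(0,1)$, independent of $l$, such that the following holds on $\{\dist(\cdot,\Gamma)<3R\}$. The arclength parameter $\vartheta$ of the nearest point of $\Gamma$ and the function $\varrho=\dist(\cdot,\Gamma)^2$ are smooth, their derivatives of orders $1$ to $p+1$ are bounded independently of $l$, and
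\[
\nabla\vartheta\perp\nabla\varrho,\qquad\tfrac12\le\|\nabla\vartheta\|\le2,\qquad\|\nabla\varrho\|=2\sqrt\varrho.
\]
Normalize $\vartheta$ so that $[-S,S]$ corresponds to the arc between the midpoints of the first and last edges of the path. Then $S\ge T/8$. Put
\[
g=-\vartheta+\frac{12}R\varrho,\qquad E=\{\varrho\le R^2,\ |\vartheta|\le S\}.
\]
On $E$ we have $\frac12\le\|\nabla g\|\le26$.

\emph{Step 2: confinement.} Let $\xi\in E$, $\|u\|=1$ and $\langle\nabla g(\xi),u\rangle\le-\|\nabla g(\xi)\|/3$. We claim that for some $h_0\in(0,R/2]$, independent of $l$, $\xi$ and $u$,
\begin{equation}\label{trap}
\varrho(\xi+hu)\le R^2\quad\text{and}\quad|\vartheta(\xi+hu)-\vartheta(\xi)|\le2h\qquad(0\le h\le h_0).
\end{equation}
The second inequality is clear, and so is the first if $\dist(\xi,\Gamma)\le R/2$. Otherwise $\|\nabla g(\xi)\|\ge12$, so
\[
\tfrac{12}R\langle\nabla\varrho(\xi),u\rangle=\langle\nabla g(\xi),u\rangle+\langle\nabla\vartheta(\xi),u\rangle\le-2.
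\]
Then $\varrho(\xi+hu)\le\varrho(\xi)-Rh/6+Ch^2\le\varrho(\xi)$ if $h_0$ is small.

\emph{Step 3: extension.} Inequality \eqref{wh} holds for $g$ on $E$ with a constant independent of $l$. For $\|\xi-\xi'\|\le R$ this is Taylor's theorem. Let $\|\xi-\xi'\|>R$. The terms containing a derivative of positive order are then at most $C\|\xi-\xi'\|^{r-|\alpha|}$. Choose vertices $\xi_k,\xi_{k'}$ within $1/2$ of the projections of $\xi,\xi'$ onto $\Gamma$. By \eqref{sep},
\[
|g(\xi)-g(\xi')|\le C(1+|k-k'|)\le C\|\xi-\xi'\|^r,
\]
which bounds the remaining term.

Let $D=Cl2^{al}\ge1$, with $C$ so large that $E\subset B(0,D)$. The function $D^{-r}g(D\,\cdot)$ satisfies \eqref{wh} on $E/D$ with the same constant. Its derivatives of orders $0$ to $p$ are uniformly bounded there; for order $0$, note that $g$ vanishes at a point of $E$. Proposition \ref{whitney} and a fixed cutoff give an extension $f_l$, supported in the open ball $B(0,2)$, with $C^{p,\nu}$ norm at most $C$.

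\emph{Step 4: assembly.} Place disjoint balls $B(o_l,2l^{-2})$, $l\ge1$, in one ball $W$. With $\kappa=h_0/26$ set
\[
f(w)=\kappa\sum_{l\ge1}l^{-2r}f_l\big(l^2(w-o_l)\big).
\]
The summands have disjoint supports and tend to zero in $C^p$, and their $p$th derivatives have uniformly bounded $\nu$-H\"older constants. So $f\in C^{p,\nu}(\R^s)$.

Let $\Theta=l^2D$ and $\xi=\Theta(w-o_l)$. For $\xi\in E$ we have $\nabla f(w)=\kappa\Theta^{1-r}\nabla g(\xi)$. A step obeying \eqref{rule} therefore moves $\xi$ by at most $h_0\Theta^{2-r}\le h_0$. Start at the point of $\Gamma$ with $\vartheta=0$. By \eqref{trap}, $\xi$ stays in $E$ for all $k\le S\Theta^{r-2}/(2h_0)$, and there $\|\nabla f\|\ge\kappa\Theta^{1-r}/2$.

Take the largest $l$ with $\kappa\Theta^{1-r}/2>\eps$. Since $\Theta=Cl^32^{al}$, we have $\Theta\ge c\eps^{-1/(r-1)}$ and $l\le C\log(1/\eps)$. As $s/a=\min\{s,r\}$,
\[
S\Theta^{r-2}\ge c\,l^{-3s}\,\Theta^{\min\{s,r\}+r-2}\ge c\,\eps^{-q(s)}(\log(1/\eps))^{-3s}.\qedhere
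\]
\end{proof}

\begin{theorem}\label{lower}
In each case below there are a map $F:\R^n\to\R^m$, satisfying (A2) and (A$_r$) with $\mathcal B=\R^n$, and a compact set $\mathcal X$ with the following property. For every small $\eps$ there is a starting point, with level set in $\mathcal X$, from which every run of MMG-I or MMG-II has
\[
\|v(x^k)\|>\eps\qquad\text{for all }k\le c\,\eps^{-q(s)}(\log(1/\eps))^{-3s}.
\]
\begin{enumerate}[\rm(i)]
\item $n=s$, and $m$ is arbitrary.
\item $r>2$ and $n\ge s+m-1$; here $F$ has degeneracy $\sigma\le s$.
\item $m=s+1$ and $n\ge2s$; here the conclusion holds for every $F^b$ with $\|b\|\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $f$, $W$ and $w^0$ from Lemma \ref{valley}. Let $\chi\ge0$ be smooth on $\R^s$, zero near $W$, and equal to $\|w\|^2$ for large $\|w\|$. Put $\varphi=f+\chi$.

\emph{Case} (i). Let $F_i=\varphi$ for all $i$, and $x^0=w^0$.

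\emph{Case} (ii). Write $x=(w,y)\in\R^s\times\R^{n-s}$. Choose affinely independent $a_1,\dots,a_m\in\R^{n-s}$ with sum zero, and let
\[
F_i(x)=\varphi(w)+\tfrac12\|y-a_i\|^2,\qquad x^0=(w^0,0).
\]
At a critical pair $\nabla\varphi(w)=0$. So a vector $((h_w,h_y),\mu)\in Z_I$ satisfies $h_y+\sum_i\mu_i(y-a_i)=0$ and $\mu_i\langle y-a_i,h_y\rangle=0$ for all $i$. The inner product of the first equation with $h_y$ gives $h_y=0$. Affine independence and $\langle e,\mu\rangle=0$ then give $\mu=0$. Hence $\sigma\le s$.

\emph{Case} (iii). Write $x=(w,y,y')\in\R^s\times\R^s\times\R^{n-2s}$ and $b=(b_w,b_y,b_{y'})$. Choose $a_1,\dots,a_{s+1}\in\R^s$ whose convex hull contains $2W$, and let
\[
F_i(x)=\varphi(w)+\chi(y)+\langle y,w-a_i\rangle+\tfrac12\|y'\|^2,\qquad x^0=(w^0,-b_w,-b_{y'}).
\]
For $w\in W$ we have $\nabla F_i^b(w,-b_w,-b_{y'})=(\nabla f(w),\,w+b_y-a_i,\,0)$, and $w+b_y\in2W$.

In all cases (A$_r$) holds, and so does (A2) with a constant that we take to be $L\ge1$. The objectives are coercive, uniformly in $\|b\|\le1$, so all the level sets lie in one compact set $\mathcal X$.

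Suppose that $w\in W$ and that the other variables have their initial values. Then all gradients have $w$-component $\nabla f(w)$, and zero lies in the convex hull of their remaining components. By \eqref{dual}, $v=(-\nabla f(w),0)$. By induction, as long as $w^k\in W$, the directions $d^k$ have only a $w$-component. Lemma \ref{angle} and $t_k\le\varsigma_k$ now give \eqref{rule}, and Lemma \ref{valley} completes the proof.
\end{proof}

\begin{remark}
The map $F$ does not depend on $\eps$. So in the stated ranges of $n$, no smaller exponent is possible in Theorem \ref{main}, even with a constant depending on the problem. For (ii) with $r=2$, use the examples with $r\downarrow2$. The lower bound holds for every memory length $N$ and all parameters satisfying \eqref{par}.
\end{remark}

\section{Conclusions}
On a bounded level set, the MMG method with backtracking drives $\|v(x^k)\|$ to zero for all $C^1$ objectives. For objectives of smoothness $r\ge2$, its complexity exponent is $\min\{2,1+(s-1)/(r-1)\}$, where $s$ is the dimension, the degeneracy or, after a generic common linear perturbation, $m-1$. Nondegenerate problems are solved at a linear rate without convexity.

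Some questions remain. Our constants come from compactness and from Ramsey's theorem, so they are not explicit, and a logarithmic factor separates Theorems \ref{main} and \ref{lower}. Theorem \ref{lower} also shows that memory cannot improve these exponents under \eqref{par} and the two stepsize rules. We do not know whether longer steps along the same directions can.

\end{document}
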